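# A Short Proof of Validity for Population Trading in Covering Tree Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boffey showed that the anchored Maximal Direct and Indirect Covering Tree problems, on a tree with nonnegative populations and arc lengths and with the two objectives combined by a weight, are solved by a linear number of 'population trades'. A short proof is given, based on one observation: a trade lowers the value of no anchored subtree, and leaves unchanged the value of the subtree eventually returned. The proof applies to any order of the nodes. The accompanying time bounds are also proved, the efficient frontier of the anchored problems being obtained from a single run of trading.

**Key Words:** location, tree covering, local ratio.

**AMS subject classification:** 90B80, 90C27, 90C35.

## 1 Introduction

Covering tree problems, due to Hutson and ReVelle (1989, 1993), ask for a tree-shaped facility which is cheap to build and serves a large population. The data are a tree $T=(V,E)$ on $n$ nodes, a population $c_i^o\ge 0$ at each node $i$ and a length $d_e^o\ge 0$ for each arc $e$. Distances, written $\operatorname{dist}(i,j)$, always refer to these original lengths.

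In the *direct* problem, MDCT, a subtree covers its own nodes. In the *indirect* problem, MICT, it covers every node within a given distance $S\ge0$ of one of its nodes. The suffix $a$ ('anchored') means that the subtree must contain a given node $\mathcal A$, and the suffix $f$ ('floating') means that it is unrestricted. For a weight $0<w<1$, put $c_i=wc_i^o$ and $d_e=(1-w)d_e^o$. The problems MDCT$a(w)$, MDCT$f(w)$, MICT$a(w)$ and MICT$f(w)$ ask for a subtree $X$ of greatest *value*

$$Z(X)=\sum_{i\text{ covered by }X}c_i-\sum_{e\in E(X)}d_e .$$

The *efficient frontier* consists of the extreme efficient pairs (population covered, total length). These are the pairs which, for some $w$, are the only optimal pair.

Following related work of Church and Current (1993), Boffey (1998) solved the anchored problems by repeatedly subtracting equal amounts from a population and an arc length. His main result (Theorem 3.1 and Corollary 3.1 of that paper) establishes the validity and running time of this procedure. The proof shows that each trade preserves the optimal subtree. To do so it uses an integer program, restricts attention to maximal solutions, derives new equality constraints as arcs fall to zero length, and adds multiples of these constraints to the objective.

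The other standard approach is the dynamic program of Kim et al. (1996), described also by Spoerhase (2010). It is justified by an induction which identifies the optimum of a subproblem in every branch. That argument is short, but it concerns a computation from the leaves inwards. To deduce Boffey's theorem from it, one must still show that trading, which works outwards from the anchor, reaches the same subtree.

The proof below needs no integer program, maximality assumption or subproblems. It determines the sign of the change made by a single trade, and the dynamic programming recursion then follows as a special case. This style of argument is the *local ratio* method of Bar-Yehuda and Even (1985), surveyed by Bar-Yehuda et al. (2004), used here with ratio one. It can also be read as matching a flow with a cut in the selection problem of Rhys (1970) and Balinski (1970). No result of these papers is assumed.

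The contribution is the proof, and no improvement on known running times is claimed. Indeed, the floating problems for fixed $w$ can be solved in $O(n)$ time for direct cover (Kim et al., 1996) and in $O(n\log n)$ time for indirect cover (Spoerhase, 2010). Carlson and Eppstein (2005) give a faster parametric algorithm for rooted subtrees.

Section 2 illustrates the idea for direct cover. Section 3 contains the algorithm, its proof of validity and the time bounds. Two further consequences are drawn in section 4.

## 2 Trading for MDCT$a(w)$

Take the path $2\to1\to\mathcal A$ with $d_{21}=d_{1\mathcal A}=1$, $c_2=3$ and no other population. Node 2 trades one unit of population for the length of arc $21$, and then another unit for the length of arc $1\mathcal A$. The values of the three anchored subtrees change as follows.

| | $\{\mathcal A\}$ | $\{\mathcal A,1\}$ | $\{\mathcal A,1,2\}$ |
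|---|---|---|---|
| Initially | 0 | −1 | 1 |
| After the first trade | 0 | −1 | 1 |
| After the second trade | 0 | 0 | 1 |

Both arcs now have length zero, and the whole path is returned. Trading has not preserved all the values, but it has only helped a competitor of the returned subtree. A subtree which is best after its competitors have been helped was also best before. The next section shows that this always happens.

## 3 Indirect Covering

Direct all arcs towards $\mathcal A$. The *successor* of a node other than $\mathcal A$ is the next node on its path to $\mathcal A$.

**Definition 3.1.** The *$S$-out node* $s(i)$ is the last node on the path from $i$ to $\mathcal A$ which is within distance $S$ of $i$. For direct cover, put $s(i)=i$. In both cases $P_i$ denotes the sequence of arcs, possibly empty, leading from $s(i)$ to $\mathcal A$.

The path from $i$ to $\mathcal A$ enters an anchored subtree $X$ at a node of $X$ nearest to $i$, and then stays in $X$. Thus $X$ covers $i$ exactly when it contains $s(i)$, that is,

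$$X\text{ covers }i\iff P_i\subseteq E(X).\tag{1}$$

We maintain *reduced* populations $\hat c_i$ and lengths $\hat d_e$, initially equal to $c_i$ and $d_e$. An arc is called *zero* or *positive* according to its reduced length.

**Definition 3.2.** Let $e$ be an arc of $P_i$ such that all earlier arcs of $P_i$ are zero. A *trade* between $i$ and $e$ subtracts an amount $\lambda$, with $0\le\lambda\le\min(\hat c_i,\hat d_e)$, from both $\hat c_i$ and $\hat d_e$. Node $i$ is *finished* if $\hat c_i=0$ or all arcs of $P_i$ are zero.

In these terms Boffey's algorithm is as follows. Each of its trades uses $\lambda=\min(\hat c_i,\hat d_e)$.

> **Algorithm**
>
> *Step 1.* Set $\hat c=c$ and $\hat d=d$.
>
> *Step 2.* Take the nodes $i\neq\mathcal A$ in any order in which no node comes before its successor. If $P_i$ is nonempty, trade between $i$ and the first arc of $P_i$. Then, until $i$ is finished, trade between $i$ and the first positive arc of $P_i$.
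>
> *Step 3.* Return the subtree $T^*$ on the nodes joined to $\mathcal A$ by paths of zero arcs.

**Theorem 3.1.** *For any nonnegative coefficients $c_i,d_e$, and for direct or indirect cover, the algorithm stops after at most $3(n-1)$ trades. The subtree $T^*$ is an optimal anchored subtree and contains every other. This last statement holds after any finite sequence of trades which leaves all nodes finished.*

*Proof.* In the algorithm, a trade with $\lambda>0$ reduces to zero one of $n-1$ populations or $n-1$ lengths, and only a node's first trade can have $\lambda=0$. This gives the bound. A finished node stays finished, so all nodes are finished at the end.

Now take any sequence of trades which finishes all nodes, and let $T^*$ be the resulting subtree. Write $\hat Z(X)$ for the value of an anchored subtree $X$ with the reduced coefficients in place of $c$ and $d$. A trade between $i$ and $e$ adds $\lambda$ to $\hat Z(X)$ if $X$ contains $e$, and subtracts $\lambda$ if $X$ covers $i$.

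*No trade lowers $\hat Z(X)$.* If $X$ covers $i$, then $X$ contains $e$ by (1).

*No trade raises $\hat Z(T^*)$.* If $T^*$ contains $e$, it contains the later arcs of $P_i$, because they lead to $\mathcal A$. It also contains the earlier ones, because they are already zero. So $T^*$ covers $i$ by (1).

At the end $T^*$ has zero reduced length and, all nodes being finished, it covers every $i$ with $\hat c_i>0$. Hence $Z(T^*)=\hat Z(T^*)=\sum_{i\in V}\hat c_i$, and every anchored subtree $X$ satisfies

$$Z(X)\;\le\;\hat Z(X)\;\le\;\sum_{i\in V}\hat c_i-\sum_{e\in E(X)}\hat d_e\;=\;Z(T^*)-\sum_{e\in E(X)}\hat d_e .$$

So $T^*$ is optimal. Any optimal $X$ has only zero arcs, and therefore lies in $T^*$. ∎

The counting of trades and the inspection of the final coefficients are as in Boffey (1998). The two italicized statements replace the rest of his argument. We turn to the time bounds, counting arithmetic operations and comparisons at unit cost.

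**Corollary 3.1.** *Trading can be implemented so as to:*

*(1) solve MDCT$a(w)$ in $O(n)$ time, and solve MDCT$f(w)$ and find the efficient frontier of MDCT$a$ in $O(n^2)$ time;*

*(2) solve MICT$a(w)$ and MICT$f(w)$, and find the efficient frontier of MICT$a$, in $O(n^2)$ time.*

*Proof.* **Out nodes.** For direct cover there is nothing to compute. For indirect cover, write $s_v(i)$ for the $S$-out node of $i$ when the anchor is $v$. Search $T$ outwards from $i$, recording distances. If $\operatorname{dist}(i,v)\le S$ then $s_v(i)=v$. Otherwise $s_v(i)=s_u(i)$, where $u$ is the node from which $v$ was reached. One search from each $i$ thus tabulates the out nodes for all anchors in $O(n^2)$ time and space.

**One weight.** Fix the anchor, and list the nodes $i\ne\mathcal A$ with $s(i)=v$ at each node $v$, in depth-first preorder. Search $T$ depth first from $\mathcal A$, keeping on a stack the positive arcs between the current node and $\mathcal A$, with the nearest on top:

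- On first reaching $v\neq\mathcal A$, push its outgoing arc if that arc is positive.
- Let each $i$ listed at $v$ trade with the top arc until $\hat c_i=0$ or the stack is empty. Pop any arc which becomes zero.
- On finally leaving $v$, pop its outgoing arc if it is still there.

If $j$ is the successor of $i$, then $s(j)$ lies on the path from $s(i)$ to $\mathcal A$. The nodes are therefore taken in an order allowed by Step 2, and this is a run of the algorithm with the trades of amount zero omitted. Each trade takes constant time and each arc is pushed at most once, so the run takes $O(n)$ time. Trying all $n$ anchors solves the floating problems in $O(n^2)$ time.

**All weights.** Put $t=w/(1-w)$ and rescale the objective so that $c=tc^o$ and $d=d^o$. We increase $t$ from $0$, keeping all earlier trades, which remain legitimate when the initial populations are enlarged. (The same reuse of work underlies the parametric flow method of Gallo et al., 1989.) At $t=0$ all nodes are finished.

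A *phase* starts at a value $t$ with all nodes finished, and records the current $T^*$. Let $a(i)$ be the first positive arc of $P_i$, where there is one, and put

$$r_e=\sum_{i:\,a(i)=e}c_i^o,\qquad \Delta=\min\{\hat d_e/r_e : r_e>0\}>0,$$

with $\Delta=\infty$ if every $r_e$ is zero.

Suppose $t$ is increased by a finite $\delta\le\Delta$. Each node $i$ gains population $\delta c_i^o$, and we trade all of this with $a(i)$ if that arc exists. These trades are possible because $\delta r_e\le\hat d_e$, and they leave all nodes finished again. For $\delta<\Delta$ no new arc becomes zero, so by Theorem 3.1 the recorded subtree is optimal throughout $[t,t+\Delta)$. If $\Delta=\infty$ we stop. Otherwise we take $\delta=\Delta$, which makes another arc zero, and start a new phase.

There are at most $n$ phases. Each takes $O(n)$ time, since one outward pass finds the first positive arc between every node and $\mathcal A$, and hence all the $a(i)$.

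The intervals cover all $t>0$, so every pair on the frontier belongs to a recorded subtree. Conversely, a recorded pair is the only optimal pair in the interior of its interval, since a different pair tying with it there would be better on one side. The recorded pairs, with repetitions removed, are therefore exactly the frontier. ∎

## 4 Extensions

The freedom of order in Theorem 3.1 yields the usual dynamic programming recursion. Treat the arcs from the leaves inwards. At arc $e$, let the nodes $i$ with $e\in P_i$ and $\hat c_i>0$ trade with $e$ until it is zero or their populations are exhausted. A node with population left has passed only zero arcs, so these trades are legitimate and finish all nodes.

Let $g(v)$ be the population remaining at the nodes whose out node lies in the branch rooted at $v$, just after the arcs of that branch have been treated. By construction,

$$g(v)=\sum_{i:\,s(i)=v}c_i+\sum_{uv\in E}\max\{0,\;g(u)-d_{uv}\}.$$

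The optimal value is $\sum_i\hat c_i=g(\mathcal A)$, by the proof of the theorem.

Boffey also considers *attenuated* cover, in which node $i$ contributes $c_i\,h(\operatorname{dist}(i,X))$ for a nonnegative, nonincreasing function $h$. Our optimality argument uses only (1), so it allows several populations at one node, each with its own path to $\mathcal A$.

Let $i=i_1,\dots,i_m=\mathcal A$ be the path from $i$, and put $h_r=h(\operatorname{dist}(i,i_r))$ for $r\le m$ and $h_{m+1}=0$. Replace $c_i$ by the $m$ nonnegative populations $c_i(h_r-h_{r+1})$, giving the $r$th the path from $i_r$ to $\mathcal A$. If $i_q$ is the first node of the path in the anchored subtree $X$, then $X$ collects

$$\sum_{r=q}^m c_i(h_r-h_{r+1})=c_ih_q,$$

as required. There are at most $n^2$ populations. The stack implementation therefore solves the anchored attenuated problem for fixed $w$ in $O(n^2)$ time, provided $h$ can be evaluated in constant time.

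## 5 Conclusion

Boffey's theorem and all the time bounds of its corollary have been proved for trees with nonnegative data, zero lengths and populations included. Validity rests on the two rules of trading. A node pays only for arcs needed to cover it, so no anchored subtree loses value. It pays for those arcs in order, so the returned subtree gains none.
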